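# ON THE MAXIMUM LIKELIHOOD ESTIMATOR OF A POISSON MIXTURE

Claude

*Autonomous unpublished manuscript*

We find the limiting distribution of the unrestricted nonparametric maximum likelihood estimator of a Poisson mixture, also under local alternatives, at every mixing distribution on $(0,\infty)$ with bounded support. If the support is infinite, the estimator is asymptotically equivalent to the empirical distribution. If it is finite, the limit is a generalized projection of white noise on the tangent cone. At a fixed finite mixture the estimated probability of zero is asymptotically strictly more concentrated than the relative frequency. Nevertheless, the estimator is not locally asymptotically minimax there: for suitable linear combinations of finitely many cell probabilities its standardized error is arbitrarily large.

*Key words and phrases.* Mixture model, maximum likelihood, tangent cone, local asymptotic minimax risk, total positivity.

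**1. Introduction.** Van der Vaart (1989) proved the local asymptotic minimax (LAM) theorem for convex tangent cones. He deduced that the relative frequencies are LAM in the Poisson mixture model, whatever the mixing distribution. At a finite mixture the tangent cone is not a linear space, so that an estimator which exploits the model might do better. He suggested the maximum likelihood estimator (MLE) as a candidate, and left its limiting distribution open. This paper computes that distribution and makes the comparison.

Lambert and Tierney (1984) and Böhning and Patilea (2005) showed that the MLE is equivalent to the relative frequencies, under conditions that exclude finite mixtures. Balabdaoui, Besdziek and Wang (2025) obtained the rate $n^{-1/2}$ up to a logarithmic factor for the MLE, and without this factor for modified estimators. At finite mixtures sharper results are known when the likelihood is maximized over mixing distributions on a given bounded set. The likelihood ratio statistic then converges [Azaïs, Gassiat and Mercadier (2009), Zhang and Volgushev (2025)] and the MLE has the parametric rate [Zhang and Volgushev (2026)]. Le, Pham, Rinaldo and Ho (2026) study weak limits when the number of components is bounded as well.

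We consider the MLE over all mixing distributions. Following Chernoff (1954), one expects its limit to be the projection of a Gaussian process on the tangent cone. However, distant components give infinitely many nearly orthogonal scores, as Hartigan (1985) noticed for normal mixtures, and this projection does not exist in $L_2$. We show that its Kuhn–Tucker conditions still have exactly one solution of moderate growth, and that the MLE converges to it. The same estimates give equivalence to the empirical distribution for every infinite bounded support.

The limit theorem is in Section 2. Section 3 shows that at a finite mixture the MLE improves on some relative frequencies, but can be arbitrarily worse for their linear combinations. Section 4 contains the proofs. The true mixing distribution has bounded support throughout, but the estimator makes no use of this.

**2. Main results.** Let $\pi_z(x)=e^{-z}z^x/x!$ for $x=0,1,\dots$, and $p_\eta=\int\pi_z\,d\eta(z)$. Write $\bar p_n$ for the relative frequencies in an i.i.d. sample of size $n$. The MLE $\hat\eta_n$ maximizes the likelihood over all probability measures on $[0,\infty)$, and $\hat p_n=p_{\hat\eta_n}$. It exists, is unique, has finite support and satisfies

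$$\sum_x\frac{\bar p_n(x)}{\hat p_n(x)}\,\pi_z(x)\le1\quad\text{for }z\ge0,\text{ with equality on supp}\,\hat\eta_n \tag{2.1}$$

[Simar (1976), Lindsay (1983)].

Fix a probability measure $\eta$ on $(0,\infty)$ with bounded support. Put $p=p_\eta$ and let $P$ be the corresponding distribution. We identify a score $g\in L_2(P)$ with the sequence $g\sqrt p\in\ell_2$. Mixing $\eta$ with another distribution $\eta'$ of bounded support gives the scores $\alpha(p_{\eta'}/p-1)$, $\alpha\ge0$. Adding the constants and keeping $N+1$ coordinates leads to the convex cone

$$T_N=\text{closure of }\left\{\left(\frac{\alpha p_{\eta'}(x)-\alpha'p(x)}{\sqrt{p(x)}}\right)_{x\le N}:\ \alpha,\alpha'\ge0,\ \text{supp}\,\eta'\text{ bounded}\right\}.$$

For a sequence $y$, let $\Pi_Ny$ be the Euclidean projection of $(y_0,\dots,y_N)$ on $T_N$. Put $\|y\|_J^2=\sum_{x\le J}y_x^2$, and call $y$ *tempered* if $\|y\|_J=O(\sqrt J)$.

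Set $\beta_x=x!\sqrt{p(x)}$. A sequence $u$ defines a linear functional $\mu_u$ on polynomials by $\mu_u(z^x)=\beta_xu_x$. When $\eta$ has finite support $\{z_1,\dots,z_m\}$, we write $Q(z)=\prod_i(z-z_i)^2$ and $d=2m$.

THEOREM 2.1. *For every tempered $y$ the coordinatewise limit $\Pi y=\lim_N\Pi_Ny$ exists. If the support of $\eta$ is infinite, then $\Pi y=y$. If it is finite, then $\Pi y$ is the only tempered sequence $u$ for which there are a measure $\tau\ge0$ on $[0,\infty)$ and an entire function $S$ such that*

$$\mu_u(Qs)=\int s\,d\tau\quad\text{for every polynomial }s, \tag{2.2}$$

$$\sum_x(y_x-u_x)z^x/\beta_x=-Q(z)S(z), \tag{2.3}$$

$$S\ge0\text{ on }[0,\infty),\qquad S=0\text{ on supp}\,\tau. \tag{2.4}$$

*The measure $\tau=\tau_y$ is unique too.*

Formally, these conditions say that $u$ belongs to the cone, that $y-u$ belongs to its polar, and that the two are orthogonal. The growth restriction takes the place of square summability.

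Let $Z_0,Z_1,\dots$ be independent standard normal variables and put $\xi=Z-\langle Z,\sqrt p\rangle\sqrt p$. This sequence is almost surely tempered. Under $P$ it is the coordinatewise limit in distribution of $\sqrt n(\bar p_n-p)/\sqrt p$. We allow the sample to come from a density $p_n$ such that

$$\sqrt n\,(\sqrt{p_n}-\sqrt p)\to\tfrac12h\quad\text{in }\ell_2. \tag{2.5}$$

THEOREM 2.2 (Limit theorem). *Let $\eta$ have bounded support and let* (2.5) *hold. Then*

$$\sqrt n\,(\hat p_n-p_n)\to\sqrt p\,\big(\Pi(\xi+h)-h\big)\quad\text{in distribution in }\ell_1. \tag{2.6}$$

(i) *If the support of $\eta$ is infinite, then $\sqrt n\sum_x|\hat p_n(x)-\bar p_n(x)|\to0$ in probability.*

(ii) *If it is finite, then the measure $\sqrt n\,Q(z)e^{-z}\hat\eta_n(dz)$ converges in distribution to $\tau_{\xi+h}$, for the weak topology. Almost surely $\Pi(\xi+h)\notin\ell_2$, and the support of $\tau_{\xi+h}$ is discrete and unbounded. In particular, the number of atoms of $\hat\eta_n$ tends to infinity in probability.*

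Thus the MLE converges at the rate $n^{-1/2}$ in total variation at every $\eta$ with bounded support.

**3. Comparison with the empirical estimator.** Consider estimating $\sum_xf(x)p(x)$ for a bounded $f$, and put $\sigma_f^2=\mathrm{Var}_Pf$. A loss function $l$ is taken to be even, lower semicontinuous and nondecreasing on $[0,\infty)$, with $l(0)=0$. The LAM bound is $\int l\,dN(0,\sigma_f^2)$, and the empirical estimator attains it [van der Vaart (1989), Theorems 2.4 and 3.1].

By Theorem 2.2, the local limiting distribution $L_h$ of the MLE $\sum f\hat p_n$ is the law of $\langle f\sqrt p,\Pi(\xi+h)-h\rangle$. The MLE is LAM if $\int l\,dL_h$ does not exceed the bound for any $h$ in the tangent cone. The first result is in its favour.

THEOREM 3.1. *Let $\eta$ have finite support.*

(i) *For every bounded $f$ and every $h$ as in* (2.5), *the variance of $L_h$ is at most $\sigma_f^2$.*

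(ii) *Under $P$ the limiting distribution of $\sqrt n(\hat p_n(0)-p(0))$ is not normal, and for every $c>0$,*

$$\lim_nP\big(\sqrt n\,|\hat p_n(0)-p(0)|>c\big)<\lim_nP\big(\sqrt n\,|\bar p_n(0)-p(0)|>c\big).$$

(iii) *$E(\Pi\xi)_x^2/E\xi_x^2=O(x^{-1/2})$ as $x\to\infty$. Hence under $P$ the MLE of $p(x)$ has the smaller asymptotic quadratic risk for all but finitely many $x$.*

Part (ii) resembles the theorem of Kelly (1989) on isotonic regression. We do not know whether it extends to other cells or to local alternatives. For linear combinations of cells the comparison can be reversed.

THEOREM 3.2. *Let $\eta$ have finite support.*

(i) *For all $c,\varepsilon>0$ there is a finitely supported $f\ge0$ with $\sigma_f^2=1$ such that*

$$\liminf_nP\Big(\sqrt n\sum_xf(x)\big(\hat p_n(x)-p(x)\big)>c\Big)\ge L_0(c,\infty)>1-\varepsilon.$$

(ii) *There is a nonnegative $f\in L_2(P)$ such that $\sqrt n\sum_xf(x)(\hat p_n(x)-p(x))\to\infty$ in $P$-probability.*

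By Theorem 3.1(i), the failure in (i) is due to bias. Each distant component can enter only with a positive weight, and these contributions add up. Fernández, Rueda and Salvador (1999) studied this effect for finite-dimensional cones. Here it is unbounded even when $P$ is a single Poisson distribution.

COROLLARY 3.3. *Let $\eta$ have bounded support and let $\int l\,dN(0,1)<\sup l$. The MLE is LAM at $P$ for every bounded $f$ if and only if the support of $\eta$ is infinite.*

**4. Proofs.** Let $\lambda=\max\text{supp}\,\eta$ and $\gamma(dz)=e^{-z}\eta(dz)$. Constants $C$ depend only on $\eta$ and may change from line to line. For a signed measure $\sigma$ put

$$(A\sigma)_x=\beta_x^{-1}\int z^x\,d\sigma(z).$$

Thus $A(e^{-z}\eta')=p_{\eta'}/\sqrt p$ and $A\gamma=\sqrt p$.

Let $b_x=\beta_{x+1}/\beta_x$. The ratio $b_x^2/(x+1)=\int z^{x+1}d\gamma/\int z^xd\gamma$ is nondecreasing and at most $\lambda$. Hence $b_x$ increases, and

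$$b_0^2(x+1)\le b_x^2\le\lambda(x+1),\qquad p(0)\,b_0^{2x}\,x!\le\beta_x^2\le\lambda^xx!. \tag{4.1}$$

For finite support the ratio converges geometrically to $\lambda$, so that in this case

$$1\le b_x/b_{x-1}\le1+C/x. \tag{4.2}$$

If $\nu\ge0$ is carried by $[0,K]$, then $(A\nu)_{x+1}\le(K/b_x)(A\nu)_x$. If it is carried by $[K,\infty)$, the reverse inequality holds.

We shall also divide by monic polynomials $q$ with all roots in $[0,2\lambda]$:

$$z^x=q(z)F_x(z)+H_x(z),\qquad\deg H_x<\deg q. \tag{4.3}$$

The absolute values of the coefficients of $F_x$ and of $H_x$ sum to at most $C^{x+\deg q}$. Indeed, the coefficients of $F_x$ are the complete symmetric polynomials in the roots, and the one of degree $j$ is at most $2^x(2\lambda)^j$.

In the first two lemmas, $\nu\ge0$ is a finite measure with compact support in $[0,\infty)$ and $\sigma=\nu-t\gamma$ with $t>0$. There $Q$ may be the square of any monic polynomial with roots in $[0,2\lambda]$ that vanishes either on $\text{supp}\,\eta$ or on $\text{supp}\,\nu\cap[0,2\lambda]$, and $d=\deg Q$. The first lemma is a moment comparison of the kind used by Wu and Yang (2020) and Zhang and Volgushev (2025).

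LEMMA 4.1. *Let $4\lambda\le K\le\infty$ and $\Lambda=\max_{j\le d+1}|\int_{[0,K]}z^jd\sigma|$. Then $|\int_{[0,4\lambda]}z^xd\sigma|\le C^{x+d+1}\Lambda$ for every $x$.*

PROOF. We claim that $t\int Q\,d\gamma\le C^{d+1}\Lambda$. This is trivial if $Q$ vanishes on $\text{supp}\,\eta$. In the other case $(2\lambda-z)Q(z)$ is nonpositive on $\text{supp}\,\nu$ and at least $\lambda Q(z)$ on $\text{supp}\,\gamma$. Integrating it against $\sigma$ over $[0,K]$ gives the claim.

It follows that $\int_{[0,K]}Q\,d(\nu+t\gamma)\le C^{d+1}\Lambda$. For $z>4\lambda$ we have $Q(z)\ge(z/2)^d$. Therefore $\int_{(4\lambda,K]}z^jd\nu$, and with it $|\int_{[0,4\lambda]}z^jd\sigma|$, is at most $C^{d+1}\Lambda$ for $j<d$. Now integrate (4.3), with $q=Q$, over $[0,4\lambda]$. □

The following definition covers both maximum likelihood and least squares. Let $t\ge\lambda$. A *fit* to $y$ with parameters $(N,t,M)$ consists of a measure $\nu$ as above and a sequence $r$ with the following properties, where $u=A(\nu-t\gamma)$ and $R(z)=\sum_xr_xz^x/\beta_x$:

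$$R\le0\text{ on }[0,t],\qquad R=0\text{ on supp}\,\nu; \tag{4.4}$$

$$r_x=\omega_x(y_x-u_x)\text{ with }\tfrac12\le\omega_x\le2,\quad\text{for }x\le N; \tag{4.5}$$

$$\begin{gathered}\|y\|_x\le M\sqrt{x+1}\ \text{ and }\ |u_x|\le M(N+1)^3\quad\text{for }x\le N,\\ |r_x|\le M(x+1)^3\quad\text{for }x>N.\end{gathered} \tag{4.6}$$

The next lemma removes $N$ from the bound on $u$.

LEMMA 4.2. *Every fit satisfies $\|u\|_J\le CM\sqrt J$ for $\max(2d+2,C)\le J\le N/C$. Moreover, $|u_x|$ for $x\le N$, and $|r_x|$ for all $x$, are at most $CM(x+d+1)^3$.*

PROOF. By (4.1) there is an integer $C_2\ge2$ such that $b_{C_2J}\ge4b_{2J}$ for all $J\ge1$. With $C_1$ a large constant, let

$$\max(2d+2,C_1)\le J\le N/(2C_2). \tag{4.7}$$

Put $J'=C_2J$ and $K=2b_{2J}$, so that $K\ge4\lambda$. Write $u=w+v$, where

$$w=A(\sigma1_{[0,K]}),\qquad v=A(\nu1_{(K,\infty)})\ge0,$$

and set $D=\|w\|_{J'}$.

By Lemma 4.1 and (4.1), the sequence $u^\circ=A(\sigma1_{[0,4\lambda]})$ satisfies

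$$|u^\circ_x|\le C^x\big(\lfloor x/2\rfloor!/x!\big)^{1/2}D\le2^{-x}D,\qquad x\ge J.$$

The sequence $w-u^\circ$ is nonnegative, and from $J'$ on it at least halves at every step. Thus

$$w_x\ge-2^{-x}D\quad(x\ge J),\qquad|w_x|\le3\cdot2^{J'-x}D\quad(x\ge J'). \tag{4.8}$$

In particular $v_x\le|u_x|+D$ for $x\ge J$. Also, $v$ at least doubles at every step up to $2J$. With $B=\sum_{J<x\le N}2^{-x/2}|u_x|$, these facts give

$$\sum_{x\le J}v_x\le2B+2^{1-J}D,\qquad\sum_{x\le N}v_xw_x^-\le3DB+3\cdot2^{-J}D^2. \tag{4.9}$$

By (4.4), $\sum_xr_xw_x=\int_{[0,K]}R\,d\sigma=-t\int R\,d\gamma\ge0$. Substituting (4.5), we obtain

$$\tfrac12D^2\le2\sum_{x\le N}|y_xw_x|+2\sum_{x\le N}v_xw_x^-+\sum_{x>N}|r_xw_x|.$$

By (4.6), (4.8) and $N\ge2J'$, the first and third sums are at most $CM\sqrt J\,D$. Hence (4.9) yields $D\le CM\sqrt J+24B$, and then

$$\|u\|_J\le CM\sqrt J+50B.$$

Let $\Theta$ be the maximum of $\|u\|_J/\sqrt J$ over the range (4.7). For $N/(2C_2)<x\le N$, (4.6) gives $|u_x|\le CM(x+1)^3$. Therefore

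$$B\le\Theta\sum_{x>C_1}2^{-x/2}\sqrt x+CM.$$

If $C_1$ is large, it follows that $\Theta\le CM+\Theta/2$. This proves the first assertion.

For the second, apply the first with $J=\max(x,2d+2,C_1)$. If this $J$ violates (4.7), then $N\le C(x+d+1)$ and (4.6) suffices. The bound on $r$ follows from (4.5) and (4.6). □

Suppose now that the support is finite, with $Q$ and $d$ as in Section 2. A sequence $u$ satisfying (2.2) can be written

$$u=u^\circ+A\nu,\qquad\nu=Q^{-1}1_{(4\lambda,\infty)}\tau. \tag{4.10}$$

Then $\mu_{u^\circ}(Qs)=\int_{[0,4\lambda]}s\,d\tau$ for polynomials $s$. Since $\tau$ has total mass $\mu_u(Q)$, (4.3) gives

$$|u^\circ_x|\le C^{x+1}\beta_x^{-1}\max_{j\le d}|u_j|. \tag{4.11}$$

So $\mu_{u^\circ}$ extends continuously to entire functions, and the formula for $\mu_{u^\circ}(Qs)$ holds for entire $s$.

The proof of uniqueness uses a logarithmic cutoff, a device from potential theory in the plane.

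LEMMA 4.3. *For finite support and tempered $y$, conditions* (2.2)–(2.4) *have at most one solution $(u,\tau)$ with $u$ tempered.*

PROOF. Take two solutions, mark the second with primes, and decompose both by (4.10). Put $\alpha=u^\circ-u'^\circ$, $\sigma=\nu-\nu'$ and $v=A(\nu+\nu')$. The sequence $v$ is nonnegative and tempered.

For large $L$ let $\phi(z)$ be 1 for $z\le e^L$, be $2-L^{-1}\log z$ for $e^L\le z\le e^{2L}$, and be 0 beyond. Define

$$\delta=u-u'=\alpha+A\sigma,\qquad\delta^{(1)}=\alpha+A(\phi\sigma),\qquad\delta^{(2)}=\alpha+A(\phi^2\sigma).$$

By (2.3) and (2.4),

$$\langle y-u',\,u^\circ+A(\phi^2\nu)\rangle=-\int\phi^2S'\,d\tau\le0,\qquad\langle y-u,\,u^\circ+A(\phi^2\nu)\rangle=0.$$

The same holds with the solutions interchanged. Combining the four relations gives

$$\langle\delta,\delta^{(2)}\rangle\le0. \tag{4.12}$$

Let $J_1$ be the first integer with $b_{J_1}\ge2e^{2L}$. Then $\log J_1=O(L)$, and $|A(\phi^2\sigma)_x|\le2^{J_1-x}v_{J_1}$ for $x\ge J_1$. As $v$ is tempered, we can choose $J\in[2J_1,3J_1]$ with $v_{J+1}=O(1)$. The terms with $x>J$ contribute $o(1)$ to (4.12) as $L\to\infty$.

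For the other terms, use the identity

$$\begin{aligned}\delta_x\delta^{(2)}_x-(\delta^{(1)}_x)^2={}&\alpha_x\,A\big((1-\phi)^2\sigma\big)_x\\&+\frac1{2\beta_x^2}\iint\big(\phi(z)-\phi(s)\big)^2(zs)^x\,d\sigma(z)\,d\sigma(s).\end{aligned}$$

The first term on the right is dominated by the summable sequence $|\alpha_x|v_x$, so its sum over $x$ tends to zero. The second tends to zero for $x=0$. For $x\ge1$ note that

$$\big(\phi(z)-\phi(s)\big)^2\le L^{-2}\log^2(z/s)\le L^{-2}(z/s-2+s/z).$$

Hence the second term is bounded in absolute value by

$$L^{-2}\big[(b_x/b_{x-1})v_{x+1}v_{x-1}-v_x^2\big].$$

By (4.2) and $2v_{x+1}v_{x-1}\le v_{x+1}^2+v_{x-1}^2$, the sum of the brackets over $1\le x\le J$ is at most

$$\tfrac12(v_0^2+v_{J+1}^2)+C\sum_{x\le J+1}\frac{v_x^2}{x+1}=O(L).$$

So (4.12) implies $\|\delta^{(1)}\|_J^2\le o(1)+O(1/L)$. Since $\delta^{(1)}_x\to\delta_x$ for each $x$, we conclude that $\delta=0$.

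Finally, (2.2) determines the moments of $\tau$. They are $O(C^j\sqrt{j!})$, so they determine $\tau$. □

LEMMA 4.4. *Let $(\nu_n,r_n)$ be fits to $y_n$ with parameters $(N_n,t_n,M)$. Suppose that $N_n\to\infty$, $N_n^3/t_n\to0$, and that $y_n\to y$ and $\omega_n\to1$ coordinatewise. Then*

$$\sum_{x\le N_n}\sqrt{p(x)}\,|u_{n,x}-u_x|\to0 \tag{4.13}$$

*for a tempered $u$. For infinite support $u=y$. For finite support $Q\nu_n$ converges weakly to a measure $\tau$, and $(u,\tau)$ solves* (2.2)–(2.4).

PROOF. By (4.6), $y$ is tempered and the moments of $\nu_n/t_n$ converge to those of $\gamma$. So $\nu_n/t_n\to\gamma$ weakly, and every point of $\text{supp}\,\eta$ is a limit of points of $\text{supp}\,\nu_n$.

Let the support be infinite. Then the number $k$ of points of $\text{supp}\,\nu_n$ in $[0,2\lambda]$ tends to infinity. If $k=\infty$, the entire function $R_n$ vanishes and $r_n=0$. Otherwise let $q$ be the monic polynomial with these $k$ roots. Lemma 4.2 with $Q=q^2$ gives $|r_{n,x}|\le CM(x+1)^3$ for $x\ge k$.

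The polynomial $\sum_xr_{n,x}H_x/\beta_x$ has degree below $k$ and agrees with $R_n$ at the roots of $q$. It is therefore zero. Since $H_x=z^x$ for $x<k$, and $\beta_x\sqrt{p(x)}\le\lambda^x$,

$$\sum_{x<k}\sqrt{p(x)}\,|r_{n,x}|\le C^k\sum_{x<k}\frac{|r_{n,x}|}{\beta_x}\le M\sum_{x\ge k}\frac{C^x}{\beta_x}\to0.$$

The sum of $\sqrt{p(x)}\,|r_{n,x}|$ over $x\ge k$ also tends to zero. Now (4.5) gives (4.13) with $u=y$.

Let the support be finite. By Lemma 4.2, every subsequence has a further subsequence along which $u_n$ converges coordinatewise to a tempered $u$. Along it (4.13) holds, and $R_n$ converges locally uniformly in the complex plane to $R(z)=\sum(y_x-u_x)z^x/\beta_x$. The moments $\mu_{u_n}(Qz^j)$ of $\tau_n=Q\nu_n$ converge. So we may assume that $\tau_n$ converges weakly to a measure $\tau$ satisfying (2.2).

The function $R$ is nonpositive on $[0,\infty)$. It vanishes at every limit of points of $\text{supp}\,\nu_n$, hence on $\text{supp}\,\eta\cup\text{supp}\,\tau$. As $z_i>0$, its zeros at the $z_i$ are at least double. Thus $R=-QS$ with $S\ge0$ on $[0,\infty)$.

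It remains to show that $S(z_i)>0$ implies $z_i\notin\text{supp}\,\tau$. In this case $R_n$ is eventually strictly concave on a fixed open interval $V\ni z_i$. So $\nu_n$ has just one support point $s_n$ in $V$, and $s_n\to z_i$. The polynomial $Q_i=Q/(z-z_i)$ vanishes on $\text{supp}\,\eta$, so $\int Q_i\,d\nu_n=\mu_{u_n}(Q_i)$ is bounded. The part of this integral outside $V$ is bounded too, because $Q_i/Q$ is bounded there. Hence

$$\tau_n(V)=(s_n-z_i)\int_VQ_i\,d\nu_n\to0,$$

and $\tau(V)=0$. By Lemma 4.3 the limit does not depend on the subsequence. □

PROOF OF THEOREM 2.1. For $t\ge\lambda$, let $T_{N,t}$ consist of the first $N+1$ coordinates of $A(\nu-t\gamma)$, for finite measures $\nu\ge0$ on $[0,t]$. These closed convex sets contain zero and increase with $t$, and their union is dense in $T_N$. Choose $t_N\ge N^4$ such that the projection of $(y_0,\dots,y_N)$ on $T_{N,t_N}$ is within $1/N$ of $\Pi_Ny$.

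Let $\nu$ represent this projection, and let $r$ be the residual, extended by zeros. Optimality gives (4.4), and (4.5) holds with $\omega=1$. The projection has norm at most $\|y\|_N$, which gives (4.6) with $M$ independent of $N$. Lemmas 4.3 and 4.4 now prove the theorem. They also give

$$\sum_{x\le N}\sqrt{p(x)}\,|(\Pi_Ny)_x-(\Pi y)_x|\to0. \tag{4.14}$$

□

PROOF OF THEOREM 2.2. Take $N=\lfloor\sqrt{\log n}\rfloor$, $t=\sqrt n$ and $\nu_n=\sqrt n\,e^{-z}\hat\eta_n$, and put

$$y_n=\sqrt n\,\frac{\bar p_n-p}{\sqrt p},\qquad u_n=\sqrt n\,\frac{\hat p_n-p}{\sqrt p},\qquad r_n=\sqrt{np}\,\Big(\frac{\bar p_n}{\hat p_n}-1\Big).$$

Here $\hat p_n>0$ as soon as one observation is positive. Then (2.1) gives (4.4), and $r_n=\omega_n(y_n-u_n)$ with $\omega_n=p/\hat p_n$. We check the remaining conditions under $P$. By contiguity the conclusions carry over to (2.5).

Let $\ell=\lfloor\log n\rfloor$. Since $n\sum_{x>\ell}p(x)\to0$, with probability tending to one no observation exceeds $\ell$. In that case the Kullback–Leibler divergences satisfy

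$$n\,\mathrm{KL}(\bar p_n,\hat p_n)\le n\,\mathrm{KL}(\bar p_n,p)\le\|y_n\|_\ell^2+n\sum_{x>\ell}p(x)=O_P(\log n).$$

The divergence dominates the squared Hellinger distance. So on events $\Omega_n$ of probability tending to one,

$$\sqrt n\,\big\|\sqrt{\bar p_n}-\sqrt{\hat p_n}\big\|\le N^2,\qquad\sqrt n\,\big\|\sqrt{\bar p_n}-\sqrt p\big\|\le N^2. \tag{4.15}$$

By (4.1), $\min_{x\le2N}p(x)=n^{-o(1)}$. Hence on $\Omega_n$ we have $\omega_{n,x}\to1$ uniformly in $x\le N$, and eventually $|u_{n,x}|\le6N^2$ for these $x$.

Taking $z=x$ in (2.1) gives $\bar p_n(x)/\hat p_n(x)\le1/\pi_x(x)\le3(x+1)$. If $p(x)\le4\hat p_n(x)$, then (4.15) yields $|r_{n,x}|\le2N^2(1+\sqrt{3(x+1)})$. Otherwise it yields $\sqrt{np(x)}\le4N^2$. In both cases $|r_{n,x}|\le12N^2(x+1)$. Thus on $\Omega_n$ we eventually have a fit, with

$$M_n=12+\max_{J\le N}\|y_n\|_J/\sqrt{J+1}.$$

A multinomial calculation gives

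$$\mathrm{Var}\,y_{n,x}^2\le3+\frac1{np(x)},\qquad\mathrm{Cov}(y_{n,x}^2,y_{n,x'}^2)\le2p(x)p(x')+\frac2n\quad(x\ne x').$$

So $\|y_n\|_J^2$ has mean and variance at most $C(J+1)$ for $J\le2N$. Chebyshev's inequality along $J=2^i$ shows that $M_n=O_P(1)$.

Under (2.5), $y_n\to\xi+h$ in distribution, coordinatewise. The MLE, $M_n$ and $1_{\Omega_n}$ are functions of $y_n$. Along subsequences we may therefore use an almost sure representation in which $y_n\to\xi+h$, $M_n$ is bounded and $\Omega_n$ eventually occurs. Lemma 4.4 then handles the cells $x\le N$. For the others, (4.15) and the Cauchy–Schwarz inequality give

$$\sqrt n\sum_{x>N}\big(|\hat p_n-p|+|\bar p_n-p|\big)(x)\le CN^2\Big[\Big(\sum_{x>N}p(x)\Big)^{1/2}+\frac{N^2}{\sqrt n}\Big]\to0.$$

Since $\sqrt n(p_n-p)\to h\sqrt p$ in $\ell_1$, this proves (2.6), assertion (i) and the convergence in (ii).

For the rest of (ii), put $y=\xi+h$, $u=\Pi y$, $e(z)=(z^x/\beta_x)_x$ and $\tilde e(z)=e(z)/\|e(z)\|$. By (2.3), (2.4) and (4.10),

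$$\langle u,\tilde e(z)\rangle\ge\max\big\{\langle y,\tilde e(z)\rangle,\ \langle u^\circ,\tilde e(z)\rangle\big\}. \tag{4.16}$$

Since $\tilde e(z)_x\le b_x/z$, the vectors $\tilde e(z)$ tend weakly to zero as $z\to\infty$. For any $k$, by choosing $s_1,\dots,s_k$ successively large, we can make $\sqrt p,\tilde e(s_1),\dots,\tilde e(s_k)$ as nearly orthonormal as we wish. The joint law of the $\langle y,\tilde e(s_j)\rangle$ then approaches that of independent standard normal variables.

Consequently $\limsup_{z\to\infty}\langle y,\tilde e(z)\rangle\ge1$ almost surely. By (4.16), $u\notin\ell_2$, and by (4.10) and (4.11) the support of $\tau$ is unbounded. Also $u\ne y$, because $u\ge u^\circ$ while $y_x<-1$ infinitely often. So $S$ is not identically zero, and its zeros are isolated. The last assertion follows because the number of support points is lower semicontinuous under weak convergence. □

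PROOF OF THEOREM 3.1. Let $\mathscr L$ be the span of the vectors $e(z_i)$ and $e'(z_i)$. It contains $\sqrt p$. From (2.2)–(2.4),

$$y-\Pi y\perp\mathscr L,\qquad\Pi(y+a)=\Pi y+a\quad\text{for }a\in\mathscr L. \tag{4.17}$$

(i) Put $\kappa=(f-\sum fp)\sqrt p$. By (4.17), $L_h$ is the law of $\langle\kappa,\Pi(Z+h)-h\rangle$. By (4.14), this variable is an almost sure limit of functions of $(Z_0,\dots,Z_N)$ with Lipschitz constant $\|\kappa\|=\sigma_f$. Each has variance at most $\sigma_f^2$, by the Gaussian Poincaré inequality. Apply Fatou's lemma to the difference of two independent copies.

For (ii) and (iii) we need a total positivity argument [cf. Karlin (1968)]. Denote divided differences of $z\mapsto e(z)$ by $e[\,\cdot\,]$. For two lists $s,s'$ of $k$ nonnegative numbers, let

$$\Delta(s;s')=\det\big(\langle e[s_1,\dots,s_i],\,e[s'_1,\dots,s'_j]\rangle\big)_{i,j\le k}.$$

By the Cauchy–Binet formula, this is a sum with positive weights of products of a Schur polynomial at $s$ and the same polynomial at $s'$. Schur polynomials have nonnegative coefficients, and the constant 1 occurs among them. So $\Delta(s;s')>0$.

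Let $\zeta$ list the $d$ roots of $Q$, and let $G(z)$ be the component of $e[\zeta,z]$ orthogonal to $\mathscr L$. Taking Schur complements gives

$$\langle G(s),G(s')\rangle=\frac{\Delta(\zeta,s;\zeta,s')}{\Delta(\zeta;\zeta)},$$

$$\det\big(\langle G(s_i),G(s'_j)\rangle\big)_{i,j\le2}=(s_2-s_1)(s_2'-s_1')\frac{\Delta(\zeta,s_1,s_2;\zeta,s'_1,s'_2)}{\Delta(\zeta;\zeta)}.$$

Thus the cosine $\rho(s,s')$ of the angle between $G(s)$ and $G(s')$ is positive, and

$$\rho(s,s'')<\rho(s,s')\,\rho(s',s''),\qquad0\le s<s'<s''. \tag{4.18}$$

Put $u=\Pi\xi$ and

$$Y(z)=\frac{\langle Z,G(z)\rangle}{\|G(z)\|},\qquad W(z)=\frac{\langle u,G(z)\rangle}{\|G(z)\|}.$$

By (2.2) and (4.3), $u$ equals $\int e[\zeta,s]\,d\tau(s)$ plus an element of $\mathscr L$. Hence

$$W(z)=\int\rho(z,s)\,\|G(s)\|\,d\tau(s)\ge0. \tag{4.19}$$

Fubini's theorem applies because $e[\zeta,s]\ge0$ and the coordinates of $G(z)$ decay faster than exponentially. By (2.3), $W-Y=S/\|G\|$. So $W\ge Y$, with equality on $\text{supp}\,\tau$.

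Let $s_*$ be the first point of $\text{supp}\,\tau$ in $[z,\infty)$. By (4.18), the part of (4.19) over $[z,\infty)$ is at most

$$\rho(z,s_*)W(s_*)=\rho(z,s_*)Y(s_*)\le V(z):=\sup_{s\ge z}\rho(z,s)Y(s)^+. \tag{4.20}$$

The process $s\mapsto\rho(z,s)Y(s)$ has variance $\theta(s)=\rho(z,s)^2\le1$. By (4.18), its covariance at $z\le s\le s'$ is at least $\theta(s')$. Its variances therefore equal, and its covariances dominate, those of Brownian motion at the times $\theta(s)$. By Slepian's (1962) inequality its supremum is stochastically no larger. The reflection principle gives

$$P(V(z)>c)\le P(|Z_0|>c),\qquad c>0. \tag{4.21}$$

The part of (4.19) over $[0,z]$ is bounded in the same way. In particular $EW(z)^2\le4$.

(ii) The first unit vector is $\beta_0e(0)=a+c_0G(0)/\|G(0)\|$, with $a\in\mathscr L$ and $c_0>0$. Put $U=\langle\xi,a\rangle$. By (4.17),

$$u_0=U+c_0W(0),\qquad\xi_0=U+c_0Y(0).$$

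Also by (4.17), $W$ and $Y$ depend only on the component of $Z$ orthogonal to $\mathscr L$. So they are independent of the centred normal variable $U$.

The derivative of $e^{-z}e(z)$ at $z_1$ lies in $\mathscr L$, is orthogonal to $\sqrt p$ and has nonzero first coordinate. So $a$ is not a multiple of $\sqrt p$, and $U$ is nondegenerate. Hence $\psi(w)=P(|U+c_0w|>c)$ is even and strictly increasing on $[0,\infty)$.

By (4.20), $0\le W(0)\le V(0)$. When $Y(0)<0$, the point 0 is not in $\text{supp}\,\tau$. Then $s_*>0$, and since $\tau$ has mass beyond $s_*$, (4.18) makes the inequality $W(0)\le V(0)$ strict. Therefore, by (4.21),

$$P(|u_0|>c)=E\psi(W(0))<E\psi(V(0))\le E\psi(Y(0))=P(|\xi_0|>c).$$

Both laws are continuous, so this proves the inequality in (ii). The variable $W(0)\ge Y(0)^+$ is nonnegative and not constant, so it is not normal. By Cramér's decomposition theorem, neither is $u_0$.

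(iii) Splitting $\tilde e(z)$ along $\mathscr L$ and $G(z)$ gives $E\langle u,\tilde e(z)\rangle^2\le9$. By (i) and (4.11), $E(u^\circ_x)^2$ decreases faster than exponentially. Hence $E\langle A\nu,\tilde e(z)\rangle^2\le C$, for $\nu$ as in (4.10).

Let $x\ge4$ and $z=b_x$. By (4.2), $e(z)_i\ge C^{-1}e(z)_x$ for $|i-x|\le\sqrt x$. Since $b_i^2/(i+1)$ is nondecreasing,

$$e(z)_i^2/e(z)_x^2\le\pi_{x+1}(i)/\pi_{x+1}(x)\quad\text{for all }i,$$

so that $\|e(z)\|\le Cx^{1/4}e(z)_x$. Pair the terms $i=x\pm j$ and use $(s/z)^j+(s/z)^{-j}\ge2$. For $s>0$ this gives

$$\langle e(s),e(z)\rangle=\sum_i(s/z)^ie(z)_i^2\ge C^{-1}\sqrt x\;e(s)_x\,e(z)_x.$$

Integration against $\nu$ yields $(A\nu)_x\le Cx^{-1/4}\langle A\nu,\tilde e(z)\rangle$. Thus $Eu_x^2\le Cx^{-1/2}$, whereas $E\xi_x^2=1-p(x)$. □

PROOF OF THEOREM 3.2. (i) Let $u=\Pi\xi$. Choose $s_1,\dots,s_k$ as after (4.16) and put $\kappa=k^{-1/2}\sum_j\tilde e(s_j)\ge0$. Then

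$$\langle u,\kappa\rangle\ge k^{-1/2}\sum_j\langle\xi,\tilde e(s_j)\rangle^+-k^{-1/2}\sum_j|\langle u^\circ,\tilde e(s_j)\rangle|.$$

As the $s_j$ are taken successively large, $\|\kappa\|\to1$ and $\langle\kappa,\sqrt p\rangle\to0$. Since $u^\circ\in\ell_2$, the right side tends in distribution to $k^{-1/2}\sum_{j=1}^kZ_j^+$. This in turn tends to infinity in probability as $k\to\infty$.

The series $\langle u,\kappa\rangle$ converges almost surely. So we can truncate and rescale to obtain a finitely supported $\kappa\ge0$ with

$$\|\kappa\|\le2,\qquad\|\kappa\|^2-\langle\kappa,\sqrt p\rangle^2=1,\qquad P(\langle u,\kappa\rangle>c)>1-\varepsilon.$$

Take $f=\kappa/\sqrt p$ and apply (2.6).

(ii) Let $\kappa^{(j)}$ be obtained from (i) with $c=4^j$ and $\varepsilon=1/j$. Put $\kappa=\sum_{j\ge1}2^{-j}\kappa^{(j)}$ and $f=\kappa/\sqrt p$. In the notation of the proof of Theorem 2.2,

$$u_n\ge u_n^\circ=A\big((\nu_n-t\gamma)1_{[0,4\lambda]}\big).$$

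Lemma 4.1 with $K=\infty$ gives $\|u_n^\circ\|=O_P(1)$. As $\kappa-2^{-j}\kappa^{(j)}$ is nonnegative with norm at most 2,

$$\sqrt n\sum_xf(x)\big(\hat p_n(x)-p(x)\big)=\langle u_n,\kappa\rangle\ge2^{-j}\langle u_n,\kappa^{(j)}\rangle-2\|u_n^\circ\|.$$

Let $n\to\infty$ and then $j\to\infty$. □

PROOF OF COROLLARY 3.3. For infinite support, $L_h=N(0,\sigma_f^2)$ for every $h$. For finite support, choose $c$ and $\varepsilon$ with $(1-\varepsilon)l(c)>\int l\,dN(0,1)$ and apply Theorem 3.2(i). □

## REFERENCES

AZAÏS, J.-M., GASSIAT, É. and MERCADIER, C. (2009). The likelihood ratio test for general mixture models with or without structural parameter. *ESAIM Probab. Stat.* **13** 301–327.

BALABDAOUI, F., BESDZIEK, H. and WANG, Y. (2025). Parametric convergence rate of some nonparametric estimators in mixtures of power series distributions. arXiv:2508.00163.

BÖHNING, D. and PATILEA, V. (2005). Asymptotic normality in mixtures of power series distributions. *Scand. J. Statist.* **32** 115–131.

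CHERNOFF, H. (1954). On the distribution of the likelihood ratio. *Ann. Math. Statist.* **25** 573–578.

FERNÁNDEZ, M. A., RUEDA, C. and SALVADOR, B. (1999). The loss of efficiency estimating linear functions under restrictions. *Scand. J. Statist.* **26** 579–592.

HARTIGAN, J. A. (1985). A failure of likelihood asymptotics for normal mixtures. *Proc. Berkeley Conf. in Honor of Jerzy Neyman and Jack Kiefer* **2** 807–810.

KARLIN, S. (1968). *Total Positivity.* Stanford Univ. Press.

KELLY, R. E. (1989). Stochastic reduction of loss in estimating normal means by isotonic regression. *Ann. Statist.* **17** 937–940.

LAMBERT, D. and TIERNEY, L. (1984). Asymptotic properties of maximum likelihood estimates in the mixed Poisson model. *Ann. Statist.* **12** 1388–1399.

LE, D., PHAM, T., RINALDO, A. and HO, N. (2026). Weak limits of parameter estimation in strongly identifiable mixture models. arXiv:2610.25857.

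LINDSAY, B. G. (1983). The geometry of mixture likelihoods: A general theory. *Ann. Statist.* **11** 86–94.

SIMAR, L. (1976). Maximum likelihood estimation of a compound Poisson process. *Ann. Statist.* **4** 1200–1209.

SLEPIAN, D. (1962). The one-sided barrier problem for Gaussian noise. *Bell System Tech. J.* **41** 463–501.

VAN DER VAART, A. W. (1989). On the asymptotic information bound. *Ann. Statist.* **17** 1487–1500.

WU, Y. and YANG, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* **48** 1981–2007.

ZHANG, Y. and VOLGUSHEV, S. (2025). On a surprising behavior of the likelihood ratio test in non-parametric mixture models. arXiv:2509.05610.

ZHANG, Y. and VOLGUSHEV, S. (2026). Adaptivity of the NPMLE to finitely discrete mixing distributions in Gaussian/Poisson mixtures. arXiv:2604.12087.
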